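\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Proc}{\mathit{Proc}}
\newcommand{\get}[1]{\mathtt{get}_{#1}}
\newcommand{\rel}[1]{\mathtt{rel}_{#1}}
\newcommand{\nop}{\mathit{nop}}
\newcommand{\Owns}{\textup{\textsc{Owns}}}
\newcommand{\move}{\mathsf{move}}
\newcommand{\peek}{\mathsf{peek}}
\newcommand{\NP}{\textup{\textsc{NP}}}
\newcommand{\PSPACE}{\textup{\textsc{Pspace}}}
\newcommand{\PP}{\mathbb{P}}

\title{Deadlock-aware model-checking of lock-sharing systems
with hand-over-hand locking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deadlock-aware model-checking of LSS}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-state and pushdown processes that interact only through
blocking locks. Hand-over-hand locking lets such processes exchange
information, and it makes model-checking undecidable for pushdown processes.
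We show that this obstacle disappears when circular deadlocks count as errors.
In a \emph{layered} system, locks fall into ordered groups, and each group is
used either in a nested way or hand over hand. For layered systems it is
NP-complete to decide whether there is a circular deadlock or a fair run
satisfying a boolean combination of local regular properties. The
corresponding distributed control problem is decidable. If the two disciplines
may be mixed on the same locks, then deadlock detection alone is
PSPACE-complete for finite-state processes and undecidable for two pushdown
processes, even when no process holds more than two locks at once.
\end{abstract}

\section{Introduction}

Locks are meant to keep processes apart, but they can also carry messages. A
process that always takes a new lock before giving up the previous one can
force another process to advance in step with it. Kahlon, Ivan\v{c}i\'c and
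Gupta used such chains of locks to prove that verification is undecidable for
two pushdown processes~\cite{KIG05}. With many finite-state processes the same
mechanism gives \PSPACE-hardness~\cite{Mascle22}.

The usual response is to limit the chains. Decidability is known for nested
locking~\cite{KIG05}, also with dynamic creation of processes and
locks~\cite{MMW23}. Reachability for two processes is decidable when chains
have bounded length~\cite{Kahlon09}, and when they do not cross procedure
boundaries~\cite{BCMV13}. Our starting point is the work of
Mascle~\cite{Mascle22} on lock-sharing systems (LSS). He summarises local runs
by \emph{patterns}, which determine whether the runs can be interleaved into a
fair global run. This puts verification against boolean combinations of local
regular properties in \NP, for nested systems and for systems with two locks
per process. Gimbert, Mascle, Muscholl and Walukiewicz solved distributed
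deadlock avoidance for the same two classes~\cite{GMMW22}.

These results leave out a standard idiom. In \emph{hand-over-hand locking}, or
\emph{lock coupling}~\cite{BS77}, a process traverses a structure by locking
the next node and then unlocking the current one. On a cyclic structure the
chains are unbounded, and a recursive traversal carries them across calls.
Verification is then undecidable (Proposition~\ref{prop:undec}). However, the
systems that prove this share a defect with the \PSPACE-hard systems
of~\cite{Mascle22}: they block whenever a process guesses a message wrongly.
A programmer would reject them whatever the specification. This raises two
questions. Is verification still hard if deadlocks count as errors? And how
hard is it to decide whether there is any deadlock at all? The second question
appears among the open problems of~\cite{Mascle22}.

We answer both for \emph{exclusive} systems, in which a process that asks for
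a lock has to wait for it. We introduce \emph{layered} systems. They include
nested systems, hand-over-hand systems and hierarchical combinations of the
two, with no bound on the number of processes, the number of locks or the
length of chains. Our main theorem says that a layered system without circular
deadlocks cannot use its locks to communicate: finite local runs can be
interleaved as soon as they end with disjoint sets of locks. Moreover, the
absence of circular deadlocks can be checked from these sets and the locks
being requested (Theorem~\ref{thm:exact}).

It follows that, for layered pushdown systems, finding a circular deadlock or
a fair run satisfying a regular objective is \NP-complete
(Theorem~\ref{thm:np}). It is also decidable whether local controllers can
avoid both kinds of error (Theorem~\ref{thm:control}).

Layering cannot be dropped. Suppose that processes hold at most two locks at a
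time. If they always release the newer one first, or always the older one
first, then deadlock detection is in \NP. If they may choose, it is
\PSPACE-complete for finite-state processes and undecidable for two pushdown
processes (Theorem~\ref{thm:mixed}). The proof gives a way to compare words
through locks in which a wrong guess blocks nobody.

The closest earlier positive result is due to Brotherston, Brunet, Gorogiannis
and Kanovich~\cite{BBGK21}, who characterise the deadlocks of nested programs
by held sets and requested locks. This is the nested case of the first part of
Theorem~\ref{thm:exact}. Such summaries go back to the Eraser~\cite{Eraser}
and Goodlock~\cite{Havelund00} analyses, where they are approximations.
Hand-over-hand processes also resemble packets in store-and-forward networks,
whose deadlocks are classically studied through cycles of
buffers~\cite{MS80}. Our proof builds on two known ideas. The first, from the
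geometry of concurrency~\cite{FGR98}, is that unreachable states are caused by
deadlocks of the time-reversed system. The second is to turn a cycle around,
as Mascle does for exclusive systems with two locks per
process~\cite[Section~4.1]{Mascle22}.

\paragraph{Overview}
Section~\ref{sec:def} presents the model and layered systems.
Section~\ref{sec:patterns} characterises their finite runs and their fair
runs. Section~\ref{sec:deadlocks} determines the complexity of deadlock
detection, with and without layering. Section~\ref{sec:regular} treats regular
objectives, and Section~\ref{sec:control} treats control and the dynamic
creation of processes.

\section{Definitions}\label{sec:def}

We use the model of~\cite{Mascle22} and allow each process a stack.

\begin{definition}[Lock-sharing system]
An LSS consists of finite sets $\Proc$ of processes and $T$ of locks, pairwise
disjoint finite alphabets $(\Sigma_p)_{p\in\Proc}$, a map $op$ from actions to
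$\{\get{t},\rel{t}\mid t\in T\}\cup\{\nop\}$, and a transition system
$\mathcal A_p$ over $\Sigma_p$ for each process $p$. Each $\mathcal A_p$ is a
finite automaton or a pushdown automaton, with a partial deterministic
transition function, no silent transitions and no acceptance condition.
\end{definition}

A process makes choices by choosing between actions. A \emph{local run} of $p$
is a finite or infinite word that $\mathcal A_p$ can read from its initial
configuration. \textbf{All systems in this paper are sound and exclusive}, in
the following sense.
\begin{itemize}
\item \emph{Sound}: each control state determines a set of held locks, which
is initially empty. An operation $\get{t}$ adds a lock that is not held,
$\rel{t}$ removes one that is held, and $\nop$ changes nothing. We write
$\Owns(u)$ for the set held after a finite local run $u$.
\item \emph{Exclusive}: if $ua$ and $ub$ are local runs and $op(a)=\get{t}$,
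then $op(b)=\get{t}$. When such an action $a$ exists we say that $u$
\emph{requests} $t$.
\end{itemize}

A family of finite local runs of distinct processes is \emph{legal} if the
sets they hold at the end are pairwise disjoint. A \emph{global run} is a word
over $\bigcup_p\Sigma_p$ such that the projections of each finite prefix form
a legal family of local runs. A family is \emph{schedulable} if some
interleaving of it is a global run. Erasing the actions of one process from a
global run leaves a global run, so subfamilies of schedulable families are
schedulable.

A global run is \emph{process-fair} if every process either acts infinitely
often or, from some point on, never has an executable action. For a finite run
this means that no action is executable at the end. A \emph{partial deadlock}
is a process-fair run in which some process acts finitely often.

\begin{definition}
A \emph{wait cycle} is a legal family $u_1,\dots,u_k$, with $k\ge2$, in which
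each $u_i$ requests a lock of $\Owns(u_{i+1})$. Indices on cycles are taken
modulo $k$. A \emph{circular deadlock} is a schedulable wait cycle. A system
is \emph{deadlock-free} if it has no circular deadlock.
\end{definition}

We will use the \emph{oldest-first} scheduler, which always picks, among the
processes able to act, one that has been idle for longest. Under it a process
that is able to act infinitely often does act infinitely often: after its last
action, each other process could be preferred to it only once.

\begin{lemma}\label{lem:partial}
A system with a circular deadlock has a partial deadlock. The converse holds
if every finite local run can be extended and no infinite local run keeps a
lock forever.
\end{lemma}

\begin{proof}
Extend a circular deadlock to a process-fair run with the oldest-first
scheduler. By exclusiveness the processes of the cycle never act again.

Conversely, under the two hypotheses, a process that stops in a process-fair
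run requests a lock that is eventually never free. That lock is kept forever
by another process, which must therefore stop too. Following these requests
leads to a circular deadlock. \qed
\end{proof}

For a word $w$, let $w^\square$ be $w$ if $w$ is infinite and
$w\square^\omega$ otherwise. A \emph{regular objective}~\cite{Mascle22}
consists of a complete deterministic finite automaton $\mathcal B_p$ over
$\Sigma_p\cup\{\square\}$ for each $p$, and a boolean formula $\varphi$ whose
variables are the states of these automata. A run with projections $(w_p)_p$
satisfies the objective if $\varphi$ holds when the true variables are the
states that each $\mathcal B_p$ visits infinitely often on $w_p^\square$.
Objectives describe the runs to be avoided.

\begin{definition}
Given an LSS and a regular objective, the \emph{regular verification problem}
asks whether some process-fair run satisfies the objective. The
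\emph{deadlock-aware verification problem} asks whether there is an
\emph{error}, that is, such a run or a circular deadlock.
\end{definition}

\paragraph{Locking disciplines}
A system is \emph{nested} if a process only ever releases the most recently
acquired of its locks. It is \emph{coupled} if a process never holds more than
two locks and, when it holds two, releases the older one first. The next
definition covers both.

\begin{definition}[Layered]
The \emph{release graph} has the locks as vertices. It has an edge $t\to t'$
if some local run $u$ ends by releasing $t'$ and $t\in\Owns(u)$. We call
$(u,t)$ a \emph{witness} of this edge. With $H=\Owns(u)$, the witness is
\begin{itemize}
\item \emph{nested} if the process held exactly $H$ just before the last
acquisition of $t'$ in $u$;
\item \emph{coupled} if it held exactly $(H\setminus\{t\})\cup\{t'\}$ just
before the last acquisition of $t$ in $u$.
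\end{itemize}
A system is \emph{layered} if, in each strongly connected component of its
release graph, the witnesses of the edges are all nested or all coupled.
\end{definition}

Edges between different components are not restricted. By soundness, a witness
of the wrong type is detected by comparing two control states on a local run.
So layering can be checked in polynomial time by local reachability tests.

\begin{example}
Nested systems and coupled systems are layered. So are systems in which a
process always releases the least of its locks for a fixed total order, as
their release graph is acyclic.

The two disciplines can also be combined. Split $T$ into classes
$T_1,\dots,T_d$ such that the operations on each class are nested or coupled.
Suppose that a process operates on a class only while it holds no lock of a
later class. No edge then leads to an earlier class, so each component lies
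within one class. Between the two moments compared in the definition, locks of
earlier classes are untouched, and at both moments no lock of a later class is
held. Hence the system is layered. For instance, a process may enter a monitor,
traverse a cyclic list hand over hand, and take nested locks on the items it
visits.
\end{example}

\section{Patterns for layered LSS}\label{sec:patterns}

The proofs in this section do not depend on how local runs are generated. They
hold whenever the finite local runs of each process form a prefix-closed
language and the infinite ones are its limits. We will need this generality
for controlled systems.

\subsection{Finite runs}

We first identify the only obstacle to scheduling a legal family. A
\emph{release cycle} is a legal family $v_1,\dots,v_k$, with $k\ge2$, together
with locks $t_i\in\Owns(v_i)$ such that $v_i$ ends by releasing $t_{i+1}$.

\begin{lemma}\label{lem:unwind}
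In any LSS, release cycles are not schedulable. Conversely, if a legal family
is not schedulable, then prefixes of some of its members form a release cycle.
\end{lemma}

\begin{proof}
In an interleaving of a release cycle, let $v_i$ be the run that finishes
last. Just before its last action, $t_{i+1}$ is held by two processes. So the
interleaving is not a global run.

Now let $(u_p)_p$ be legal and not schedulable. Among the legal, unschedulable
families of prefixes of the $u_p$, choose one, $(v_p)_p$, of minimal total
length. Some $v_p$ is non-empty. Take any such $v_p$ and remove its last
action $a$. If the resulting family were legal, it would be schedulable by
minimality. Appending $a$ would then schedule $(v_p)_p$, because $(v_p)_p$ is
legal. So the resulting family is illegal. This is possible only if $a$
releases a lock of $\Owns(v_q)$ for some $q\ne p$. In particular $v_q$ is
non-empty, and we can repeat the argument with $q$. Eventually a process
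recurs, which gives a release cycle. \qed
\end{proof}

In a layered system this obstacle reveals an earlier wait cycle.

\begin{lemma}\label{lem:reverse}
Let $v_1,\dots,v_k$ be a release cycle of a layered system. Then there are
proper prefixes $v'_i$ of the $v_i$ that, in some order, form a wait cycle.
\end{lemma}

\begin{proof}
Let $H_i=\Owns(v_i)$. The pair $(v_i,t_i)$ witnesses the edge
$t_i\to t_{i+1}$. These edges form a cycle, so the witnesses are all nested or
all coupled.

If they are nested, cut $v_i$ just before its last acquisition of $t_{i+1}$.
The prefix $v'_i$ holds $H_i$ and requests $t_{i+1}\in H_{i+1}$. Thus
$v'_1,\dots,v'_k$ is a wait cycle.

If they are coupled, cut $v_i$ just before its last acquisition of $t_i$. The
prefix $v'_i$ holds $H'_i=(H_i\setminus\{t_i\})\cup\{t_{i+1}\}$ and requests
$t_i\in H'_{i-1}$. As the $H_i$ are disjoint, the $t_j$ are distinct and none
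of them lies in any $H_i\setminus\{t_i\}$. So the $H'_i$ are disjoint, and
$v'_k,\dots,v'_1$ is a wait cycle. \qed
\end{proof}

\begin{theorem}\label{thm:exact}
Consider a layered system.
\begin{enumerate}
\item It has a circular deadlock if and only if it has a wait cycle.
\item If it is deadlock-free, then every legal family is schedulable.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:unwind} and~\ref{lem:reverse}, a legal family that is not
schedulable yields a wait cycle of strictly smaller total length. Hence a wait
cycle of minimal total length is schedulable, which proves the first claim. A
deadlock-free system therefore has no wait cycle, and so it has no legal
family that is not schedulable. \qed
\end{proof}

The theorem does not say that every wait cycle is schedulable. It says that a
spurious one is always accompanied by a real one.

\subsection{Fair runs}

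We now summarise local runs, including infinite ones. The set $O$ below stands
for the locks that some process keeps forever.

\begin{definition}[Patterns]
A finite local run $u$ has the \emph{wait pattern} $(H,t)$ if $\Owns(u)=H$ and
$u$ requests $t$. A finite or infinite local run $w$ has the \emph{limit
pattern} $(H,O)$ if $w=uv$ for a finite $u$ with $\Owns(u)=H$, such that:
\begin{enumerate}
\item[(a)] $v$ contains no operation on a lock of $O$;
\item[(b)] every acquisition in $w$ of a lock outside $O$ is followed by a
release of that lock;
\item[(c)] if $w$ is finite, every action extending $w$ acquires a lock of
$O$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:fair}
In a deadlock-free layered system, local runs $(w_p)_{p\in\Proc}$ are the
projections of a process-fair run if and only if there are pairwise disjoint
sets $H_p$ and a set $O\subseteq\bigcup_p H_p$ such that each $w_p$ has the
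limit pattern $(H_p,O)$.
\end{proposition}

\begin{proof}
$\Rightarrow$: Let $O$ be the set of locks that are eventually never free.
Choose a finite prefix of the global run after which these locks are never
free and all finite projections are complete. If the run is finite, this is
the whole run. Let $u_p$ be the projections of the prefix, and let
$H_p=\Owns(u_p)$. These sets are disjoint and cover $O$.

A lock is free just before it is acquired and just after it is released, so
(a) holds. A lock outside $O$ is free infinitely often, or at the end of a
finite run, which gives (b). For the same reason, an action violating (c)
would be executable infinitely often or at the end, contradicting fairness.

$\Leftarrow$: Write $w_p=u_pv_p$ as in the definition. The family $(u_p)_p$ is
legal, so we can schedule it by Theorem~\ref{thm:exact}. We continue with the
oldest-first scheduler, allowing each $p$ only the next action of $v_p$.

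Call $p$ \emph{stuck} if some action of $v_p$ is never executed. The first
such action acquires a lock $t$ that is eventually never free, and
$t\notin O$ by (a). So $t$ is kept forever by a process $q\neq p$. By (b), the
run $w_q$ contains a matching release, so $q$ is stuck as well. Iterating, we
find a circular deadlock, which is impossible. Hence no process is stuck, and
the projections of our run are the $w_p$.

The locks of $O$ are all held once the $u_p$ have been executed, and by (a)
they are never released. By (c), a process that has completed a finite $w_p$
can never act again. The run is thus process-fair. \qed
\end{proof}

\subsection{Why these two disciplines}

Among disciplines that do not refer to the names of locks, the second part of
Theorem~\ref{thm:exact} holds only for nesting and coupling. To state this,
call a \emph{discipline} a set $D$ of finite sequences of lock operations that
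is closed under injective renaming, and such that each lock occurring in a
sequence is acquired once and then released once. A system \emph{follows} $D$
if each finite local run becomes a prefix of a sequence in $D$ after dropping
the $\nop$ operations and giving a fresh lock to each acquisition and its
matching release.

\begin{proposition}\label{prop:rigid}
Suppose that all legal families are schedulable in every deadlock-free system
following $D$. Then the sequences of $D$ are all nested or all coupled.
\end{proposition}

\begin{proof}
Call a subsequence $\get{a}\get{b}\rel{b}\rel{a}$ an \emph{inclusion}, and a
subsequence $\get{a}\get{b}\rel{a}\rel{b}$ a \emph{crossing}. If no crossing
occurs in $D$, then $D$ is nested.

Suppose that both occur. Let two processes execute the two sequences
concerned, renamed so that they share only $a$ and $b$. Both take $a$ before
$b$, so there is no wait cycle. Stop the inclusion after $\rel{b}$ and the
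crossing after $\rel{a}$. This is a release cycle, so by
Lemma~\ref{lem:unwind} it contradicts the hypothesis.

In the remaining case there is no inclusion, so locks are released in the
order of their acquisition. If $D$ is not coupled, some sequence holds three
locks $g,a,b$ together, acquired in this order. Let one process execute it.
Let a second process execute a copy in which $a$ and $b$ are exchanged, $g$ is
unchanged, and all other locks are fresh. A process that holds one shared lock
and requests another must hold $g$, so there is no wait cycle. Stopping the
first process after $\rel{a}$ and the second after $\rel{b}$ again gives a
release cycle. \qed
\end{proof}

\section{Deadlocks}\label{sec:deadlocks}

\subsection{\NP-completeness for layered LSS}

\begin{proposition}\label{prop:deadlock}
Deciding whether a layered pushdown LSS has a circular deadlock is in \NP, and
takes polynomial time for a fixed number of processes. Detecting circular
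deadlocks and detecting partial deadlocks are both \NP-hard for finite-state
coupled LSS.
\end{proposition}

\begin{proof}
By soundness, a process has at most as many wait patterns as transitions. They
can be computed in polynomial time by pushdown reachability~\cite{BEM97}. By
Theorem~\ref{thm:exact}, it remains to find patterns $(H_i,t_i)$ of distinct
processes, with disjoint sets $H_i$ and with $t_i\in H_{i+1}$. This gives both
upper bounds.

For hardness, let $\psi$ be a CNF formula with at least one clause and one
variable. We build a directed multigraph whose edges are coloured by
processes. There is a process $p_z$ for each variable $z$, and a process $p_o$
for each occurrence $o$ of a literal. The graph is a ring of stages, one for
each variable and one for each clause. The exit vertex of each stage is the
entry vertex of the next.
\begin{itemize}
\item The stage of $z$ has two internally disjoint paths, one for each truth
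value. Such a path starts with an edge coloured $p_z$. It continues with one
edge coloured $p_o$ for each occurrence $o$ that this value makes false.
\item The stage of a clause has parallel edges, one coloured $p_o$ for each
occurrence $o$ in the clause.
\end{itemize}
Every simple cycle crosses each stage once. So there is a simple cycle with
pairwise distinct colours if and only if $\psi$ is satisfiable.

Take the vertices as locks. Each process chooses, by a $\nop$ action, one edge
$(t,t')$ of its colour. It executes $\get{t}\get{t'}\rel{t}\rel{t'}$ and then
loops on $\nop$. This system is coupled, and its wait cycles correspond to the
simple cycles with distinct colours. We conclude by Theorem~\ref{thm:exact}
and Lemma~\ref{lem:partial}. \qed
\end{proof}

\subsection{Hardness when the disciplines are mixed}

\begin{theorem}\label{thm:mixed}
For sound exclusive LSS, the existence of a circular deadlock and the
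existence of a partial deadlock are
\begin{enumerate}
\item \PSPACE-complete for finite-state processes;
\item undecidable for two pushdown processes and twelve locks.
\end{enumerate}
Both lower bounds hold when no process ever holds more than two locks.
\end{theorem}

The \PSPACE\ upper bounds follow by searching the product of the processes on
the fly, as in~\cite{Mascle22}. The rest of this subsection proves the lower
bounds.

Let $K=11(00+01)^*$, an encoding of binary words borrowed
from~\cite{Mascle22}. The factor $11$ occurs only at the start of a word of
$K$. Hence \emph{if one word of $K$ is a suffix of another, they are equal}.
We reduce from the non-emptiness of $L_0\cap\dots\cap L_n$, where $n\ge1$ and
all $L_i\subseteq K$. This problem is \PSPACE-hard for finite
automata~\cite{Kozen77}. It is undecidable for $n=1$ and context-free
languages, which we represent by pushdown automata without silent transitions.

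\paragraph{The system}
A \emph{leader} $p_0$ and \emph{followers} $p_1,\dots,p_n$ travel around a
ring, making one lap per letter. Let $m=n(n+4)$. The locks are \emph{posts}
$a_j$ and \emph{sidings} $s_j$, with indices modulo $m$, and \emph{final
locks} $f_0,\dots,f_n$, with indices modulo $n+1$. For $n=1$ this makes twelve
locks. We use one coupled and one nested macro:
\begin{itemize}
\item $\move(t)$ acquires $t$ and then releases the lock held before, if any;
\item $\peek(t)$ acquires $t$ and then releases $t$.
\end{itemize}

The leader starts with $\move(a_0)$. Each $p_i$ then simulates the automaton
for $L_i$. It chooses a transition by a $\nop$ action, and performs a lap for
the letter $c\in\{0,1\}$ of that transition. A lap has steps $j=0,\dots,m-1$.
Step $j$ is \emph{marked} if $\lfloor j/n\rfloor=c$. It \emph{belongs} to the
follower $p_i$ with $j\equiv i-1\pmod n$. The actions of step $j$ are as
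follows.

\begin{center}\small
\begin{tabular}{l@{\quad}l@{\quad}l}
 & step $j$ is marked & step $j$ is not marked\\\hline
leader & $\move(s_j)\,\move(a_{j+1})$ & $\move(a_{j+1})$\\
follower owning $j$ & $\peek(s_j)\,\move(a_j)\,\peek(a_{j+1})$
 & $\peek(s_j)\,\peek(a_{j+1})\,\move(a_j)$\\
other followers & $\peek(s_j)\,\peek(a_{j+1})$ & $\peek(s_j)\,\peek(a_{j+1})$
\end{tabular}
\end{center}

Between laps a process may \emph{retire}: it releases its lock, if it has one,
and loops on $\nop$. If the word read so far is accepted, it may instead
execute the following sequence and then retire.
\begin{align*}
p_0:&\quad \peek(f_1)\cdots\peek(f_n)\ \move(f_0)\ \peek(f_1)\\
p_i\ (i\geq1):&\quad \peek(f_0)\ \move(f_i)\ \peek(f_{i+1})
\end{align*}

The system has polynomial size. It is sound once the held locks are recorded
in the states, and it is exclusive because all choices are made by $\nop$
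actions. No process holds more than two locks. The hypotheses of
Lemma~\ref{lem:partial} hold, so it suffices to consider circular deadlocks.

\begin{lemma}\label{lem:only}
Every wait cycle involves all the processes, with each $p_i$ holding $f_i$ and
requesting $f_{i+1}$ after reading a word of $L_i$.
\end{lemma}

\begin{proof}
A process in a wait cycle holds exactly one lock, the target of its last move.
If that lock is $f_i$, then the process is $p_i$ and it requests $f_{i+1}$. So
a wait cycle in which a final lock is held has the stated form.

Otherwise, all locks held and requested on the cycle are posts or sidings.
Place $a_j$ at position $j$ and $s_j$ at position $j+\frac12$ on a circle of
length $m$. Each process requests a lock that lies ahead of the one it holds,
at a distance in $(0,n+1]$. These distances must add up to a multiple of $m$.
But their sum is positive and at most $(n+1)^2<m$. \qed
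\end{proof}

\begin{lemma}
If $L_0\cap\dots\cap L_n\neq\emptyset$, then there is a circular deadlock.
\end{lemma}

\begin{proof}
All processes read a common word along accepting computations, and they
execute each step together. Before step $j$, the leader holds $a_j$ and the
followers hold only locks among $a_{j-n},\dots,a_{j-1}$. We schedule the step
in this order.
\begin{enumerate}
\item The followers peek at $s_j$, one after the other.
\item If $j$ is marked, the leader moves to $s_j$, and then the owner of $j$
moves to $a_j$.
\item The followers peek at $a_{j+1}$, one after the other.
\item The leader moves to $a_{j+1}$.
\item If $j$ is not marked, the owner of $j$ moves to $a_j$.
\end{enumerate}
As $m>n+1$, each lock is free when it is needed, and the invariant is
restored. After the last lap the leader peeks at $f_1,\dots,f_n$ and the
followers peek at $f_0$. Then every $p_i$ moves to $f_i$. \qed
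\end{proof}

For the converse we read the run backwards from the deadlock. Each follower
must have peeked at every position before the leader got there, while staying
behind the leader.

\begin{lemma}
If there is a circular deadlock, then $L_0\cap\dots\cap L_n\neq\emptyset$.
\end{lemma}

\begin{proof}
Take a global run ending in the wait cycle of Lemma~\ref{lem:only}. We use
mutual exclusion in the following form.
\begin{quote}
$(*)$ If $p$ acquires $t$ before a moment at which $q\neq p$ holds $t$, then
$p$ releases $t$ before the last acquisition of $t$ by $q$ preceding that
moment.
\end{quote}
Fix a follower $p_i$. Let $x\in L_0$ and $y\in L_i$ be the words read by the
leader and by this follower, and let $r=\min(|x|,|y|)$. Consider the last $r$
laps of both processes, and number their steps $0,\dots,rm-1$.

\emph{Claim A. If the leader moves to $t$ in one of these steps, then the
follower's peek at $t$ in the same step ends before the leader acquires $t$.}
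We prove this by backward induction along the leader's moves, starting from
the additional move to $f_0$. The leader holds $f_0$ at the end of the run. By
$(*)$, the follower's first peek at $f_0$ precedes that move. Now let $t,t'$
be the targets of consecutive moves, and assume the claim for $t'$. The
follower peeks at $t$ before it peeks at $t'$. So it peeks at $t$ before the
leader acquires $t'$, and at that moment the leader still holds $t$. We
conclude by $(*)$.

\emph{Claim B. If step $j$ belongs to $p_i$, then the leader's release of
$a_j$ in step $j$ precedes the follower's move to $a_j$ in step $j$.}
Again we use backward induction. Let $j$ be the last such step. The leader
performs step $j$ before its first peek at $f_i$. By $(*)$, this peek precedes
the acquisition of $f_i$ by the follower, which still holds $a_j$ at that
moment. So $(*)$ gives the claim for $j$. For an earlier $j$, the leader
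performs step $j$ before it releases $a_{j+n}$ in step $j+n$. By induction,
this precedes the follower's move from $a_j$ to $a_{j+n}$, and $(*)$ applies
again.

Take one of the $r$ laps. It contains a step $j$ that belongs to $p_i$ and is
marked for the follower's letter. Four events of that step occur in the
following order, by Claim B, the follower's program and Claim A: the leader
releases $a_j$, the follower acquires $a_j$, the follower peeks at $a_{j+1}$,
and the leader acquires $a_{j+1}$. Thus the leader did not move directly from
$a_j$ to $a_{j+1}$. So step $j$ is also marked for the leader's letter, and
the two letters are equal.

Hence one of $x,y$ is a suffix of the other, and $x=y$. This holds for every
follower, so $x$ belongs to all the $L_i$. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:mixed}.

\section{Regular objectives}\label{sec:regular}

\subsection{The problem is undecidable for coupled pushdown LSS}

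We first show that it is essential to count deadlocks as errors. The proof is
a compact form of the signalling by lock chains of~\cite{KIG05}.

\begin{proposition}\label{prop:undec}
The regular verification problem is undecidable for coupled LSS with two
pushdown processes.
\end{proposition}

\begin{proof}
Let $L_p,L_q\subseteq K$ be context-free. Processes $p$ and $q$ move hand over
hand on a triangle of locks $a,b,c$, starting from $a$ and $b$ respectively.
Each guesses a word and makes one full turn per letter, in the direction
$a\to c\to b\to a$ for $0$ and in the opposite direction for $1$. After a word
of its language, a process may enter a $\nop$ loop while keeping its lock. The
objective is that both do so.

If the two words are equal, the runs can be scheduled: during each turn the
processes move alternately to the free lock.

Conversely, take a schedule. Performing a release earlier does no harm, so we
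may assume that moves are atomic. We undo the moves one by one, starting with
$p$ on $a$ and $q$ on $b$. If the last letters differ, the processes turn in
opposite directions. After at most one move they face each other and neither
move can be undone, which is impossible. So the last letters agree, and the
processes alternate. After five moves one of them has undone its turn and the
other has one move left. The first could start undoing an earlier turn at this
point only by changing direction, which would again leave them face to face.
So either one word is exhausted, or we return to the initial position with one
letter fewer on each side.

Thus one word is a suffix of the other, and they are equal. The objective can
be met if and only if $L_p\cap L_q\ne\emptyset$. \qed
\end{proof}

\subsection{\dots but \NP-complete when deadlocks are errors}

Fix a regular objective. The \emph{behaviour} of a process $p$ is a finite set
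$\PP_p$ containing the wait patterns of its local runs. It also contains each
triple $(H,O,I)$ such that some local run $w$ has the limit pattern $(H,O)$,
and $I$ is the set of states that $\mathcal B_p$ visits infinitely often on
$w^\square$. A family $(\PP_p)_p$ of sets of such pairs and triples is
\emph{faulty} if one of the following holds.
\begin{enumerate}
\item[(F1)] There are $k\ge2$ distinct processes $p_i$ and pairs
$(H_i,t_i)\in\PP_{p_i}$ such that the $H_i$ are disjoint and $t_i\in H_{i+1}$.
\item[(F2)] There are a set $O$ and triples $(H_p,O,I_p)\in\PP_p$, one for
each process, such that the $H_p$ are disjoint, they cover $O$, and the
valuation given by $(I_p)_p$ satisfies $\varphi$.
\end{enumerate}

\begin{lemma}\label{lem:faulty}
A layered system has an error if and only if its family of behaviours is
faulty.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:exact}, (F1) holds if and only if there is a circular
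deadlock. If there is none, Proposition~\ref{prop:fair} shows that (F2) holds
if and only if some process-fair run satisfies the objective. \qed
\end{proof}

\begin{theorem}\label{thm:np}
For layered pushdown LSS, the deadlock-aware verification problem and the
existence of a partial deadlock are \NP-complete. Both are \NP-hard already
for finite-state coupled LSS.
\end{theorem}

\begin{proof}
The lower bounds come from Proposition~\ref{prop:deadlock}. Partial deadlocks
are a special case of errors: by Lemma~\ref{lem:partial}, it suffices to take
the objective stating that some projection is finite.

For the upper bound we guess the data in (F1) or (F2), which have polynomial
size. Wait patterns were treated in Proposition~\ref{prop:deadlock}. It
remains to test $(H,O,I)\in\PP_p$ in polynomial time.

Extend $\mathcal A_p$ so that it may switch to reading $\square$ forever,
keeping its locks, whenever all its available actions acquire locks of $O$.
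This condition depends only on the state and the top of the stack, and it
enforces (c). Take the product with $\mathcal B_p$. The product guesses a
position where the held set is $H$, and after it forbids operations on $O$.
This enforces (a). It also guesses a position after which $\mathcal B_p$ stays
in $I$. It accepts if both guesses are made, every state of $I$ recurs, and
every lock outside $O$ is infinitely often not held. The last requirement is
(b). We obtain a generalised B\"uchi pushdown automaton of polynomial size,
whose emptiness is decidable in polynomial time~\cite{BEM97}. \qed
\end{proof}

In particular, for deadlock-free layered systems the regular verification
problem itself is in \NP.

\section{Control and process creation}\label{sec:control}

\subsection{Distributed control}

Following~\cite{GMMW22}, split the actions into controllable and
uncontrollable ones. A \emph{local strategy} for $p$ maps each finite local
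run to a set of actions extending it, which must contain all the
uncontrollable ones. A \emph{control strategy} $\sigma$ consists of one local
strategy per process. The controlled system $\mathcal S^\sigma$ keeps only the
actions that $\sigma$ allows, and requests and fairness refer to those
actions. The strategy is \emph{locally live} if every finite local run of
$\mathcal S^\sigma$ can be extended.

\begin{theorem}\label{thm:control}
Given a layered pushdown LSS $\mathcal S$ and a regular objective, it is
decidable whether $\mathcal S^\sigma$ has no error for some control strategy
$\sigma$. For finite-state layered LSS, the existence of a locally live
strategy without circular deadlocks is $\Sigma_2^P$-complete.
\end{theorem}

\begin{proof}
Removing local runs only removes witnesses and splits components of the
release graph. So $\mathcal S^\sigma$ is layered for every $\sigma$, and
Lemma~\ref{lem:faulty} applies to it. A faulty family stays faulty when its
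sets are enlarged. Therefore a suitable $\sigma$ exists if and only if there
is a non-faulty family $(\PP_p)_p$ such that each $p$ has a local strategy
whose behaviour is included in $\PP_p$. There are finitely many families to
try.

The condition on $p$ is a game on the configurations of $\mathcal A_p$. In
each round the controller announces a set of allowed actions. The opponent
either plays one of them or stops, after which the play continues with
$\square^\omega$. The controller wins if the play exhibits no pair or triple
outside $\PP_p$. Requests and condition (c) can be read from the announced
sets, so this winning condition is $\omega$-regular. Such pushdown games are
decidable~\cite{Wal01}.

For the second statement only wait patterns matter, and there are polynomially
many of them. We guess the sets $\PP_p$. Each local game is then a finite
safety game, solvable in polynomial time. We check in co\NP\ that (F1) fails.

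For hardness, take a formula $\exists X\,\forall Y\,\neg\psi$ with $\psi$ in
CNF, and the system built from $\psi$ in Proposition~\ref{prop:deadlock}. Make
only the initial choices of the processes $p_z$ with $z\in X$ controllable. A
locally live strategy allows at least one value for each $z\in X$, and
allowing both can only add wait cycles. So circular deadlocks can be avoided
if and only if the formula is true. \qed
\end{proof}

\subsection{Dynamic creation of processes and locks}

In the dynamic systems of~\cite{MMW23} there are finitely many process types.
Each type is a pushdown automaton operating on finitely many lock variables,
and we again assume it to be sound and exclusive. A \emph{spawn} action starts
a process of a given type. It binds the variables of the new process to
distinct locks, each of which is fresh or is the value of a variable of the
parent. Execution starts with one process. The numbers of processes and locks
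are thus unbounded.

\begin{proposition}
The existence of a circular deadlock is decidable for dynamic pushdown systems
that are coupled and in which processes spawn only while holding no lock.
\end{proposition}

\begin{proof}
A \emph{history} is a finite tree of local runs in which each spawn has an
extra branch, carrying the run of the new process. It is legal if the final
held sets are disjoint. It is schedulable if its actions can be ordered into a
global run in which each process starts after its spawn. We claim that there
is a circular deadlock if and only if some legal history has processes whose
runs form a wait cycle.

One direction is immediate. For the other, take a smallest such history and
suppose that it is not schedulable. Choose a smallest legal, unschedulable
prefix of it. As in Lemma~\ref{lem:unwind}, each non-empty run in this prefix
ends either by releasing a lock held by another process, or by spawning a
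process whose run is non-empty. The tree is finite, so the first case occurs.
The holder of a lock cannot be in the second case. Following holders therefore
gives a release cycle.

Shorten the runs of this cycle as in Lemma~\ref{lem:reverse}. Each process
holds a lock throughout the removed part, so no spawn is removed. The union of
the held sets is unchanged. We obtain a smaller legal history with a wait
cycle, a contradiction.

Finally, label the end of each run with its held variables and its request.
Two variables in a history denote the same lock exactly when they are linked
by a chain of spawn bindings. This relation is definable in monadic
second-order logic, and hence so are legality and the presence of a wait cycle.
They thus form an effectively regular property of finite trees. Labelled
histories are accepted by a top-down pushdown tree automaton. Emptiness of its
product with a finite tree automaton is a pushdown game, and is therefore
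decidable~\cite{Wal01}. \qed
\end{proof}

\section{Conclusion}

For exclusive systems, the undecidability caused by hand-over-hand locking
alone comes from programs that can deadlock. Once circular deadlocks count as
errors, layered pushdown systems have an \NP-complete verification problem and
a decidable control problem, although their lock chains are unbounded. Mixing
nested and hand-over-hand use of the same locks allows communication without
blocking. Deadlock detection then becomes \PSPACE-complete for finite-state
processes and undecidable for pushdown processes.

Our positive results concern blocking locks without shared data, and they do
not cover acquisitions that may fail. In particular, we have not settled the
question of~\cite{Mascle22} about partial deadlocks in non-exclusive systems
with two locks per process. Another open case is that of processes that release
their locks in the order of acquisition but may hold three of them.
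Proposition~\ref{prop:rigid} shows that our argument does not extend to them,
and we do not know whether deadlock detection is decidable for such pushdown
processes.

\begin{thebibliography}{99}

\bibitem{BS77}
Bayer, R., Schkolnick, M.: Concurrency of operations on B-trees.
Acta Informatica \textbf{9} (1977)

\bibitem{BCMV13}
Bonnet, R., Chadha, R., Madhusudan, P., Viswanathan, M.: Reachability under
contextual locking. Logical Methods in Computer Science \textbf{9}(3) (2013)

\bibitem{BEM97}
Bouajjani, A., Esparza, J., Maler, O.: Reachability analysis of pushdown
automata: application to model-checking. In: CONCUR (1997)

\bibitem{BBGK21}
Brotherston, J., Brunet, P., Gorogiannis, N., Kanovich, M.: A compositional
deadlock detector for Android Java. In: ASE (2021)

\bibitem{FGR98}
Fajstrup, L., Goubault, E., Raussen, M.: Detecting deadlocks in concurrent
systems. In: CONCUR (1998)

\bibitem{GMMW22}
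Gimbert, H., Mascle, C., Muscholl, A., Walukiewicz, I.: Distributed controller
synthesis for deadlock avoidance. In: ICALP (2022). Full version:
arXiv:2204.12409

\bibitem{Havelund00}
Havelund, K.: Using runtime analysis to guide model checking of Java programs.
In: SPIN (2000)

\bibitem{Kahlon09}
Kahlon, V.: Boundedness vs.\ unboundedness of lock chains: characterizing
decidability of pairwise CFL-reachability for threads communicating via locks.
In: LICS (2009)

\bibitem{KIG05}
Kahlon, V., Ivan\v{c}i\'c, F., Gupta, A.: Reasoning about threads
communicating via locks. In: CAV (2005)

\bibitem{Kozen77}
Kozen, D.: Lower bounds for natural proof systems. In: FOCS (1977)

\bibitem{Mascle22}
Mascle, C.: Model-checking lock-sharing systems against regular constraints.
arXiv:2210.07914 (2022)

\bibitem{MMW23}
Mascle, C., Muscholl, A., Walukiewicz, I.: Model-checking parametric
lock-sharing systems against regular constraints. In: CONCUR (2023).
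arXiv:2307.04925

\bibitem{MS80}
Merlin, P.M., Schweitzer, P.J.: Deadlock avoidance in store-and-forward
networks~I: store-and-forward deadlock. IEEE Transactions on Communications
\textbf{28}(3) (1980)

\bibitem{Eraser}
Savage, S., Burrows, M., Nelson, G., Sobalvarro, P., Anderson, T.: Eraser: a
dynamic data race detector for multithreaded programs. ACM Transactions on
Computer Systems \textbf{15}(4) (1997)

\bibitem{Wal01}
Walukiewicz, I.: Pushdown processes: games and model-checking. Information and
Computation \textbf{164}(2) (2001)

\end{thebibliography}
\end{document}
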